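# Can More Diffusion Hurt? Surplus and Revenue Monotonicity in Multi-Unit Auctions via Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawasaki et al. (2020) observed that under their distance-based mechanism a seller may earn more by informing fewer buyers. We ask whether an auction of $k$ identical units to unit-demand buyers can be designed so that adding links to the network never hurts. We consider deterministic mechanisms that are strategy-proof, individually rational, non-wasteful, and pay no subsidies. We give one whose social surplus never decreases and another whose revenue never decreases. Both work on every network and satisfy bounded efficiency. For $k\ge2$, no mechanism in the class achieves both: if the surplus is monotonic, the seller can multiply her revenue by an unbounded factor by withholding the information. Under bounded efficiency, this remains true when subsidies without deficit are allowed. A third mechanism in the class is bounded efficient, dominates the two naïve benchmarks of Kawasaki et al., and has monotonic revenue on trees. For $k\ge2$, this combination is impossible on general networks.

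## 1 Introduction

In a Vickrey auction of identical units to unit-demand buyers, one more participant is never bad news. Neither the social surplus nor the revenue can fall, so the seller may advertise as widely as she can. Such monotonicity is known to fail in richer domains, such as combinatorial auctions (Rastegari, Condon, and Leyton-Brown 2011).

Li et al. (2017) introduced auctions in which the buyers themselves do the advertising, by forwarding the information along a social network. Mechanisms for this model make full forwarding a dominant strategy. They are usually justified by a comparison with an auction among the seller's neighbors only. This compares full diffusion with none, and does not show that more diffusion is better than less.

Zhao et al. (2018) proposed the first multi-unit mechanism, which Takanashi et al. (2019) showed to be manipulable. Kawasaki et al. (2020) then proposed the distance-based mechanism, along with a list of goals: strategy-proofness, individual rationality, non-deficit, non-wastefulness, *bounded efficiency*, and domination of two naïve mechanisms in surplus and revenue. They also noticed that its revenue can fall when the seller informs one more buyer. That mechanism too turned out to be manipulable (Liu, Lian, and Zhao 2023).

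The later strategy-proof mechanisms meet part of this list. LDM (Liu, Lian, and Zhao 2023) needs a known bound on the network structure. MUDAN (Fang et al. 2023) picks winners before the whole network is explored, and gives up bounded efficiency. DNA-MU-R (Guo et al. 2025), a repair of the distance-based mechanism, loses surplus domination (Example 2).

The objective of this paper is to determine whether harmful diffusion is a defect of particular mechanisms or a consequence of the goals. We call the surplus or the revenue *monotonic* if it never decreases when edges are added anywhere in the network.

We propose three polynomial-time mechanisms. On every network, each is strategy-proof, individually rational, non-wasteful, bounded efficient, and free of subsidies, and each dominates the two naïve mechanisms in revenue. They differ as follows for $k\ge2$.

| Mechanism | Surplus monotonic | Revenue monotonic | Surplus domination |
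|---|---|---|---|
| Value-based | yes | no | yes |
| Price-based | no | yes | no |
| Hybrid | no | on trees | yes |

To the best of our knowledge, no earlier strategy-proof and bounded efficient mechanism for $k\ge2$ was known to have either monotonicity, and no earlier mechanism was known to meet the whole list of goals above.

We then show that no row of the table can be improved by turning an entry into "yes" while keeping the other properties. The two monotonicities conflict even if only the seller's edges vary and the revenue may fall by an arbitrary constant factor (Theorem 6). On general networks, revenue monotonicity already conflicts with the combination of bounded efficiency and surplus domination (Theorem 7). For $k\ge3$, the anomaly found by Kawasaki et al. therefore occurs in *every* deterministic subsidy-free mechanism that meets their goals.

## 2 Preliminaries

We use the model of Kawasaki et al. (2020). A seller $s$ has $k$ identical units and informs a set $r_s$ of *direct buyers*. Each buyer $i$ wants one unit and has a private type $(v_i,r_i)$, consisting of a value $v_i\ge0$ and a set $r_i$ of followers. She may bid any non-negative value and report any subset of $r_i$. Her utility is her value if she wins, minus her payment.

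An *instance* $I$ consists of $r_s$ and the reports of finitely many buyers. We write reports as $(v_i,r_i)$ too. They define a digraph with an edge from $i$ to each member of $r_i$, and from $s$ to each member of $r_s$. Let $\hat N$ be the set of *connected* buyers, those reachable from $s$, and let $d(i)$ be the distance from $s$ to $i$. The *priority order* $\succ$ ranks $\hat N$ by increasing distance, with ties broken by a fixed order on names. For $i\in\hat N$, define

- $\hat N_{\succ i}$, the buyers with higher priority than $i$;
- $\hat N_{-i}$, the buyers reachable from $s$ by a path avoiding $i$. These are the buyers outside $i$'s subtree in the diffusion critical tree.

Let $v^*(S,k)$ be the $k$-th highest value in $S$, or $0$ if $|S|<k$. The *outside price* of $i$ is
$$\pi_i=v^*(\hat N_{-i},k).$$

A mechanism deterministically selects at most $k$ connected winners and assigns payments. Unconnected buyers pay nothing, and their reports are ignored. The *surplus* $\mathrm{SW}(I)$ is the total value of the winners, and the *revenue* $\mathrm{Rev}(I)$ is the total payment.

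**Definition 1.** A mechanism is *admissible* if it has the following four properties.

- *Strategy-proofness:* reporting the true type is a dominant strategy.
- *Individual rationality:* a truthful buyer has non-negative utility.
- *Non-deficit:* the revenue is non-negative.
- *Non-wastefulness:* there are $\min\{k,|\hat N|\}$ winners.

It is *subsidy-free* if every payment is non-negative. It is *bounded efficient* if every winner $i$ has $v_i\ge\pi_i$, that is, fewer than $k$ members of $\hat N_{-i}$ have a higher value.

An instance $I^+$ *extends* $I$ if it has the same values and a superset of the edges. We mark its quantities with $+$. Buyers in $\hat N$ are *old*, and those in $\hat N^+\setminus\hat N$ are *new*.

**Definition 2.** A mechanism is *surplus monotonic* if $\mathrm{SW}(I)\le\mathrm{SW}(I^+)$ whenever $I^+$ extends $I$. It is *revenue monotonic* if the same holds for $\mathrm{Rev}$. The *follower* versions require this only when all added edges leave $s$. For $\rho\ge1$, it is *$\rho$-follower revenue monotonic* if $\mathrm{Rev}(I)\le\rho\,\mathrm{Rev}(I^+)$ whenever all added edges leave $s$.

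The case $\rho=1$ is the condition of Kawasaki et al. Our positive results concern edges added anywhere.

**Lemma 1.** Let $i$ and $j$ be distinct connected buyers.

(a) If $j\notin\hat N_{-i}$, then $\hat N_{-i}\cup\{i\}\subseteq\hat N_{-j}$.

(b) $\hat N_{-i}$ contains $\hat N_{\succ i}$ and $r_s\setminus\{i\}$.

(c) The report of $i$ does not affect $\hat N_{-i}$, $\hat N_{\succ i}$, or the priority order within $\hat N_{\succ i}$.

(d) In an extension, $\hat N_{-i}\subseteq\hat N^+_{-i}$, and $\hat N\subseteq\hat N^+_{-u}$ for every new buyer $u$.

*Proof.* For (a), every path from $s$ to $j$ visits $i$ first. So a path that avoids $i$, or stops on first reaching $i$, avoids $j$. For (b) and (c), paths avoiding $i$ do not depend on her report, and a path using an edge out of $i$ is longer than $d(i)$. For (d), the paths from $s$ in $I$ persist and contain no new buyer. ∎

The next lemma is standard. Part (a) is due to Myerson (1981). Part (b) appears in Guo et al. (2025, Theorems 4.3 and 4.4), building on Li, Hao, and Zhao (2020).

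**Lemma 2.** (a) In a strategy-proof and individually rational mechanism, each buyer $i$ has a *threshold* $\tau_i\in[0,\infty]$ and a *subsidy* $\sigma_i\ge0$, both independent of $v_i$. She wins if $v_i>\tau_i$ and loses if $v_i<\tau_i$. She pays $\tau_i-\sigma_i$ if she wins and $-\sigma_i$ otherwise. If the mechanism is subsidy-free, then $\sigma_i=0$.

(b) Suppose that a winner remains a winner when she raises her bid or reports more followers. Charge each winner the infimum of her winning bids, and losers nothing. The resulting mechanism is strategy-proof, individually rational, and subsidy-free.

### 2.1 Two Naïve Mechanisms for Comparison

We use the benchmarks of Kawasaki et al. *ND-VCG* sells to the $\min\{k,|r_s|\}$ highest direct buyers at the price $v^*(r_s,k+1)$. *FCFS-F* gives the units for free to the first $\min\{k,|\hat N|\}$ buyers in the priority order. A mechanism *dominates* another in surplus, or in revenue, if that quantity is at least as large on every instance.

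## 3 Value-Based, Hybrid, and Price-Based Mechanisms

Order the bids strictly, breaking ties by name. Call $i\in\hat N$ *eligible* if fewer than $k$ members of $\hat N_{-i}$ outbid her. Eligibility implies $v_i\ge\pi_i$ and is implied by $v_i>\pi_i$. Adding edges, or raising another buyer's bid, cannot lower $\pi_i$ or make an ineligible buyer eligible.

More than $k$ buyers may be eligible, and our mechanisms differ in how they choose among them. In all three, a winner pays the infimum of her winning bids and a loser pays nothing.

**Definition 3.** Given a set $R_i\subseteq\hat N\setminus\{i\}$ of *rivals* for each connected buyer, the *sweep* runs as follows.

1. Set $\ell\leftarrow0$ and $U\leftarrow\hat N$.
2. For each $i\in\hat N$, from the lowest bid to the highest:
   - if $i$ is eligible and $\ell+|R_i\cap U|<k$, then $i$ wins and $\ell\leftarrow\ell+1$;
   - remove $i$ from $U$.

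The *value-based mechanism* is the sweep with $R_i=\hat N_{-i}$. The *hybrid mechanism* is the sweep with $R_i=\hat N_{\succ i}$.

**Definition 4.** The *price-based mechanism* sorts the eligible buyers by increasing outside price, breaking ties by priority. The first $k$ win, or all of them if there are fewer.

Each payment is zero or another buyer's bid, so all three mechanisms run in polynomial time.

**Example 1.** Take the instance with which Kawasaki et al. refuted monotonicity. There are two units and buyers $i_1,i_2,i_3,i_4$ with values $5,20,6,15$. The only edge between buyers is $i_1\to i_4$.

If $r_s=\{i_1,i_2,i_3\}$, only $i_2$ and $i_4$ are eligible. In all three mechanisms they win and pay $6$ each.

If $r_s=\{i_1,i_2\}$, all three mechanisms select $i_1$ and $i_2$, and $i_1$ pays $0$. In the value-based mechanism, $i_2$ must outbid $i_4$ and pays $15$, so the seller gains by not informing $i_3$. In the other two, $i_2$ pays $5$.

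Let us explain how these rules relate to earlier ones. In the value-based sweep, the inequality already implies eligibility. Up to ties, it is the winning test of the distance-based mechanism. The differences are that buyers are examined by increasing bid rather than by distance, and that payments are thresholds. DNA-MU-R serves the buyers with $v_i\ge\pi_i$ in priority order, whereas the price-based mechanism serves them in order of $\pi_i$.

The sweep can be read as an ascending clock auction, in the spirit of Ausubel (2004) and Milgrom and Segal (2020). Xiao, Song, and Khoussainov (2022) used clinching for network auctions with budgets.

### 3.1 Properties of the Mechanisms

**Theorem 1.** The three mechanisms select at most $k$ winners and are non-wasteful and bounded efficient.

*Proof.* There are at most $k$ winners by construction, and all of them are eligible. The $\min\{k,|\hat N|\}$ highest bidders are eligible, so the price-based mechanism is non-wasteful. A sweep maintains
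$$\ell+|U|\ge\min\{k,|\hat N|\}.\tag{1}$$
Indeed, a win leaves the left side unchanged. If $i$ loses, then either $k$ members of $U$ outbid her or $\ell+|R_i\cap U|\ge k$. In both cases $\ell+|U\setminus\{i\}|\ge k$. At the end $U=\emptyset$, and (1) is non-wastefulness. ∎

**Theorem 2.** The three mechanisms are admissible and subsidy-free.

*Proof.* By Theorem 1 and Lemma 2(b), it suffices that a winner still wins after raising her bid or reporting more followers. These are Lemmas 5 and 6, which rest on Lemmas 3 and 4. ∎

**Lemma 3.** In either sweep, once $\ell+|R_i\cap U|<k$ holds for a buyer $i\in U$, it continues to hold up to her turn.

*Proof.* Let $j\ne i$ be examined. If $j\in R_i$, then $|R_i\cap U|$ drops by one and $\ell$ grows by at most one.

If $j\notin R_i$, then $R_i\cup\{i\}\subseteq R_j$. This is Lemma 1(a) for the value-based sweep, and is immediate for the hybrid one. If $j$ loses, the sum is unchanged. If she wins, then before the step $\ell+1+|R_i\cap U|\le\ell+|R_j\cap U|<k$. ∎

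**Lemma 4.** Let $I^+$ extend $I$. Run the value-based sweep on both in parallel, with the run on $I$ idle while a new buyer is examined. Then at all times
$$k-\ell^+\ge\min\{k,|\hat N|\}-\ell.$$

*Proof.* The inequality holds initially. It suffices to show that it is strict just before any step in which the examined buyer $j$ wins in $I^+$ but not in $I$.

If $j$ is new, then $U\subseteq R^+_j\cap U^+$ by Lemma 1(d). Hence $k-\ell^+>|U|$, and (1) applies.

If $j$ is old, her loss in $I$ means $\ell+|R_j\cap U|\ge k$. Lemma 1(d) then gives
$$k-\ell^+>|R_j^+\cap U^+|\ge|R_j\cap U|\ge k-\ell.\qquad∎$$

**Lemma 5.** In each mechanism, a winner $i$ who raises her bid still wins.

*Proof.* She remains eligible. A sweep is unchanged up to the moment of her former turn, and Lemma 3 applies from then on. In the price-based mechanism, $\pi_i$ is unchanged, no other outside price falls, and nobody becomes eligible. ∎

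**Lemma 6.** In each mechanism, a winner $i$ who reports more followers still wins.

*Proof.* Her new report gives an extension $I^+$. By Lemma 1(c), she remains eligible, and $\pi_i$ and $R_i$ are unchanged.

*Value-based.* If $|\hat N|\le k$, then $|R_i|<k$, so Lemma 3 applies from the start of the run on $I^+$. Otherwise Lemma 4 gives $\ell^+\le\ell$ at her turn.

*Price-based.* No old buyer becomes eligible, gets a lower outside price, or overtakes $i$ in priority. A new buyer $j$ has lower priority than $i$, and $\pi_j^+\ge v^*(\hat N,k)\ge\pi_i$. So no additional eligible buyer precedes $i$.

*Hybrid.* Let $S=\hat N_{\succ i}\cup\{i\}$. The *restricted sweep* examines only the buyers in $S$, with eligibility computed in the whole network. The proof of Lemma 3 applies to it as well.

We claim that $i$ has the same outcome in the full and restricted sweeps. The counters agree until a buyer $j\notin S$ wins. Suppose this first happens before $i$'s turn. Since $R_i\subseteq R_j$, both sweeps satisfy $\ell+|R_i\cap U|<k$ just before that step. By Lemma 3, in both of them $i$ wins exactly when she is eligible. This proves the claim.

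The restricted sweeps for $I$ and $I^+$ have the same buyers and rival sets, by Lemma 1(c), and the eligible set can only shrink. Whenever their counters are equal, a buyer who wins in $I^+$ therefore also wins in $I$. Hence $\ell^+\le\ell$ throughout, and $i$ wins in $I^+$. ∎

## 4 Efficiency Analysis

We show that adding edges never harms the value-based allocation, and then compare our mechanisms with the naïve ones.

### 4.1 Surplus Monotonicity

**Theorem 3.** The value-based mechanism is surplus monotonic. Moreover, for every $p\ge0$, an extension never decreases the number of winners with value above $p$.

*Proof.* If $|\hat N^+|\le k$, every connected buyer wins. Otherwise, stop the parallel runs of Lemma 4 when all buyers with value at most $p$ have been examined. By Theorem 1, the numbers of winners still to come are $k-\ell^+$ in $I^+$ and $\min\{k,|\hat N|\}-\ell$ in $I$. Lemma 4 gives the second claim, and integrating over $p$ gives the first. ∎

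### 4.2 Social Surplus Domination

**Proposition 1.** The value-based and hybrid mechanisms dominate ND-VCG and FCFS-F in surplus.

*Proof.* Let $W$ be the winners of either naïve mechanism. Keep only the edges within $W\cup\{s\}$. The connected buyers are then exactly $W$, and all of them win in the value-based mechanism. Theorem 3 gives the first claim.

For the hybrid mechanism we may assume $|\hat N|>k$. Let $S$ consist of the first $\max\{k,|r_s|\}$ buyers in priority, so that $W\subseteq S$. We show that the sweep maintains
$$\ell+\min\{k,|S\cap U|\}\le k.$$
Only a win can increase the left side. If $j\notin S$ wins, then $S\subseteq R_j$, so the inequality was strict. If $j\in S$ wins, it suffices that $|S\cap U|\le k$ before the step, since the minimum then drops by one. This is clear if $|S|=k$. Otherwise $S=r_s$, and it follows from the eligibility of $j$ and Lemma 1(b).

Thus, for each $p$, there are at least as many winners with value above $p$ as there are such members of $W$. Integrate over $p$. ∎

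**Example 2.** Let $k=2$ and $r_s=\{y,x_1\}$, with edges $x_1\to x_2$, $x_2\to c_1$, and $x_2\to c_2$. The values of $y,x_1,x_2,c_1,c_2$ are $10,1,2,20,20$. Both naïve mechanisms have surplus $11$, and both sweeps have surplus $21$. Since $\pi_{x_1}=0$, $\pi_{x_2}=1$, and $\pi_y=20$, DNA-MU-R and the price-based mechanism select $x_1$ and $x_2$, with surplus $3$.

## 5 Revenue Analysis

We first compare revenues with the naïve mechanisms and then turn to monotonicity.

### 5.1 Revenue Domination

**Proposition 2.** The three mechanisms dominate ND-VCG and FCFS-F in revenue.

*Proof.* Only ND-VCG with $|r_s|>k$ can have positive revenue. In that case each of our $k$ winners $i$ pays at least $\pi_i\ge v^*(r_s\setminus\{i\},k)\ge v^*(r_s,k+1)$. ∎

### 5.2 Revenue Monotonicity

A buyer's bid affects the outside prices of the others, and hence her place in the price-based order. The next lemma shows that this does not affect what a winner pays.

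**Lemma 7.** In the price-based mechanism, each winner $i$ pays $\pi_i$.

*Proof.* She cannot win with a bid below $\pi_i$. We show that she wins with any bid $b$ such that $\pi_i<b<v_i$. She is eligible under $b$. Let $j$ be an eligible buyer who precedes her under $b$, so that $\pi_j\le\pi_i<b$.

Raise $i$'s bid from $b$ back to $v_i$. This leaves $\pi_j$ unchanged, because the bid was already strictly above it. Buyer $j$ also stays eligible: either $v_j>\pi_j$, or $v_j=\pi_j<b$ and $i$ already outbid her. So every eligible predecessor of $i$ under $b$ is also one under $v_i$, and there are fewer than $k$ of these. ∎

**Theorem 4.** The price-based mechanism is revenue monotonic.

*Proof.* Let $I^+$ extend $I$. If $|\hat N|\le k$, then $\mathrm{Rev}(I)=0$. Otherwise, by Lemma 7, $\mathrm{Rev}(I)$ is the minimum of $\sum_{i\in W}\pi_i$ over all sets $W$ of $k$ buyers eligible in $I$.

Let $\mu=v^*(\hat N,k)$. Every old buyer $i$ has $\pi_i\le\mu$. By Lemma 1(d), every new buyer $j$ has $\pi_j^+\ge\mu$.

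Now take the $k$ winners in $I^+$. Each old one is eligible in $I$ and has $\pi_i\le\pi_i^+$. Replace the new ones by distinct further buyers eligible in $I$, which is possible because at least $k$ buyers are eligible. The resulting set $W$ has $\sum_{i\in W}\pi_i\le\mathrm{Rev}(I^+)$. ∎

Under this mechanism, informing all her followers is optimal for the seller whatever the reports. The problem of choosing whom to inform, called Optimal Diffusion by Kawasaki et al., does not arise.

The hybrid mechanism keeps surplus domination, and is revenue monotonic under a restriction.

**Theorem 5.** In the hybrid mechanism, $\mathrm{Rev}(I)\le\mathrm{Rev}(I^+)$ for every extension that preserves the priority order among the old buyers. In particular, this holds if $I^+$ is a *tree*, meaning that each connected buyer is reached from $s$ by exactly one simple path.

The proof is in Appendix A.

## 6 Impossibility Analysis

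We now show that the trade-offs among the three mechanisms are necessary. We use one observation repeatedly.

> $(\ast)$ In an admissible subsidy-free mechanism, if $|\hat N_{-i}|<k$, then $\tau_i=0$.

Indeed, if $i$ reports no followers and bids zero, at most $k$ buyers are connected, so she wins for free. By strategy-proofness she must then win at every positive value.

### 6.1 Surplus versus Revenue

**Theorem 6.** Let $k\ge2$ and $\rho\ge1$. Consider an admissible mechanism that is (a) subsidy-free or (b) bounded efficient. It cannot be both follower surplus monotonic and $\rho$-follower revenue monotonic. In case (b), this holds even on trees.

*Proof.* We prove (a) here and (b) in Appendix B. Suppose the mechanism is follower surplus monotonic. Take a path $x_1\to\dots\to x_{k-1}\to c$ and a further buyer $y$. Each $x_j$ has value $\varepsilon$, where $0<\varepsilon<1/(\rho k^2)$. Let $v_c=1$ and $v_y=2$.

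First let $r_s=\{x_1,y\}$. By $(\ast)$, every $x_j$ wins, whatever $y$ bids, and one unit remains. Informing only $y$ gives surplus $2>1+(k-1)\varepsilon$, so $y$ wins that unit. Informing only $x_1$ gives surplus $1+(k-1)\varepsilon$, so $y$ would lose with any bid below $1$. The revenue is at least $1$.

Now let $r_s=\{x_1,y,c\}$. Informing only $y$ and $c$ gives surplus $v_y+v_c$, whatever these two bid. So each of them wins whenever her bid exceeds $(k-1)\varepsilon$. Every winner thus pays at most $k\varepsilon$, and the revenue is at most $k^2\varepsilon<1/\rho$. ∎

Non-wastefulness cannot be dropped from (a), since ND-VCG has both monotonicities. Nor can the condition $k\ge2$ be dropped.

**Proposition 3.** For $k=1$, the value-based and price-based mechanisms coincide. They are therefore both surplus monotonic and revenue monotonic.

*Proof.* The value-based winner is the eligible buyer $i$ with the lowest bid. Any other eligible buyer $j$ outbids $i$, so $j\notin\hat N_{-i}$. Lemma 1(a) and (b) give $\pi_i\le\pi_j$ and $i\succ j$. So $i$ is also the price-based winner. ∎

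### 6.2 Surplus Domination versus Revenue

By Theorem 5, weakening surplus monotonicity to surplus domination removes the conflict on trees. On general networks the conflict remains.

**Theorem 7.** Consider an admissible, subsidy-free, bounded efficient mechanism that dominates FCFS-F in surplus. If $k\ge2$, it is not revenue monotonic. If $k\ge3$, it is not $\rho$-follower revenue monotonic for any $\rho\ge1$.

The proof uses a bound on the prices of early buyers.

**Lemma 8.** If such a mechanism is $\rho$-follower revenue monotonic, then $\tau_i\le\rho k\pi_i$ for each of the first $k$ buyers $i$ in the priority order.

*Proof.* Let $I^\circ$ be the instance in which $i$ reports no followers and bids more than all other buyers together. She is still among the first $k$, so domination forces her to win. At most $k$ connected buyers of $I^\circ$ have values above $\pi_i$. Call them *high*, and choose $q>\pi_i$ below all their values.

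Let the seller inform $k$ additional buyers who have no followers and have distinct values in $(\pi_i,q)$. Bounded efficiency now excludes every buyer with value at most $\pi_i$. It also excludes every additional buyer who is not among the $k$ highest bidders. Since the high buyers are among the $k$ highest bidders, exactly these $k$ bidders win. The same argument applies if a high buyer lowers her bid to $q$. So each winner pays at most $q$.

It follows that $\mathrm{Rev}(I^\circ)\le\rho kq$. Payments are non-negative and $q$ may approach $\pi_i$, so $i$ pays at most $\rho k\pi_i$ in $I^\circ$. This report is available to her in the original instance, and strategy-proofness gives the claim. ∎

*Proof of Theorem 7.* Let $k\ge3$, and suppose the mechanism is $\rho$-follower revenue monotonic. Put $m=\lceil k/2\rceil\ge2$ and $t=\lfloor k/2\rfloor$. Take the network
$$x_1\to\dots\to x_m\to\{c_1,\dots,c_m\}\to b_1\to\dots\to b_{t+1},$$
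in which every $c_j$ has an edge from $x_m$ and an edge to $b_1$. Every $c_j$ and $b_j$ has value $1$. Let $v_{x_j}=\delta(2\rho k)^{j-m}$, where $0<\delta<(\rho k)^{-2}$. Name the buyers so that $x_m$ precedes $b_{t+1}$ in a tie of distances.

First let $r_s=\{x_1\}$. By $(\ast)$, every $x_j$ wins, whatever the others bid. FCFS-F serves the $x_j$ and $t$ of the $c_j$, so domination forces the remaining $t$ winners to have value $1$. Each of them pays at least $1$:

- A buyer $b_j$ cannot win with a bid below $1$, because the surplus would fall below that of FCFS-F.
- A buyer $c_j$ has $\pi_{c_j}=1$, because $\hat N_{-c_j}$ contains $(m-1)+(t+1)=k$ buyers of value $1$.

So the revenue is at least $1$.

Now let $r_s=\{x_1,b_1\}$. The first $k$ buyers in priority are $x_1,\dots,x_m$ and $b_1,\dots,b_t$. The set $\hat N_{-x_j}$ consists of $t+1<k$ buyers of value $1$, together with $x_1,\dots,x_{j-1}$. Hence $\pi_{x_1}=0$, and $\pi_{x_j}\le v_{x_{j-1}}$ for $j\ge2$. For $j\le t$, the set $\hat N_{-b_j}$ has $m+j-1<k$ buyers of value $1$, so $\pi_{b_j}\le\delta$.

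Lemma 8 gives $\tau_{x_j}\le v_{x_j}/2$ and $\tau_{b_j}\le\rho k\delta<1$ for these $k$ buyers. They are therefore the winners, and the revenue is at most $\rho k^2\delta<1/\rho$. This is a contradiction.

Finally, let $k=2$ and suppose the mechanism is revenue monotonic. Take $r_s=\{x\}$ with edges $x\to u$ and $x\to w\to b\to b'$. Let $v_x=1/4$, $v_w=0$, and $v_u=v_b=v_{b'}=1$. Name the buyers so that ties of distance favor $b$, then $u$, then $w$.

FCFS-F serves $x$ and $u$. As above, $x$ wins, and the other winner has value $1$ and pays at least $1$. Now add the edge $x\to b$. The first two buyers become $x$ and $b$, with $\pi_x=0$ and $\pi_b=1/4$. By Lemma 8 with $\rho=1$, they win and pay at most $1/2$ in total, a contradiction. ∎

## 7 Conclusions

Among deterministic, admissible, subsidy-free mechanisms for two or more units, diffusion can be made harmless to society or to the seller, but not to both. Either guarantee is compatible with bounded efficiency. All the goals of Kawasaki et al. listed in Section 1 can be met on every network. Without subsidies, revenue monotonicity can be added to them on trees, but not in general.

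Three cases remain open. Theorem 6 does not cover mechanisms that both pay subsidies and give up bounded efficiency. For $k=2$, Theorem 7 adds an edge between buyers, so it does not rule out follower revenue monotonicity. We also do not know whether Theorem 7 holds with ND-VCG in place of FCFS-F.

## A Omitted Proof for Section 5

*Proof of Theorem 5.* If $I^+$ is a tree, the old distances are unchanged, so it suffices to prove the first claim. If $|\hat N|\le k$, every buyer wins with any bid and $\mathrm{Rev}(I)=0$. Assume $|\hat N|>k$.

Let $c(p)$ be the number of winners who pay at most $p$. Then
$$\mathrm{Rev}(I)=\int_0^\infty\bigl(k-c(p)\bigr)\,dp,$$
and likewise for $I^+$. We show that $c^+(p)\le c(p)$ for every $p\ge0$.

Let $U_p$ be the set of connected buyers with value above $p$, and let $\ell_p$ be the number of winners with value at most $p$. These $\ell_p$ winners pay at most $p$.

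A buyer $i\in U_p$ wins and pays at most $p$ exactly when she wins with bids slightly above $p$. Such a bid leaves the sweep over values at most $p$ unchanged, and she is examined next. She is then eligible exactly when $\pi_i\le p$. Consequently,
$$c(p)=\ell_p+\#\{i\in U_p:\ \pi_i\le p,\ \ |\hat N_{\succ i}\cap U_p|<k-\ell_p\}.\tag{2}$$
The last condition says that $i$ is among the first $k-\ell_p$ members of $U_p$ in priority.

Suppose $|U_p|\le k$. Every $i\in U_p$ has $\pi_i\le p$, and $|U_p|\ge k-\ell_p$ by (1). So $c(p)=k\ge c^+(p)$.

Suppose $|U_p|>k$. By Lemma 1(d), every new buyer $j$ has $\pi_j^+>p$. In particular, new buyers with value at most $p$ are ineligible. An old buyer keeps all her rivals, because the priority order is preserved, and she does not gain eligibility. Run the two sweeps in parallel over the values at most $p$. Whenever the counters are equal, a win in $I^+$ is also a win in $I$. Thus $\ell_p^+\le\ell_p$.

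Consider the buyers in the set counted in (2) for $I^+$. Each is old, has $\pi_i\le\pi_i^+\le p$, and is among the first $k-\ell_p^+$ members of $U_p$. At most $\ell_p-\ell_p^+$ of them are not among the first $k-\ell_p$ members, and the rest are counted for $I$ as well. Hence
$$c^+(p)-\ell_p^+\le\bigl(c(p)-\ell_p\bigr)+\bigl(\ell_p-\ell_p^+\bigr),$$
that is, $c^+(p)\le c(p)$. ∎

## B Omitted Proof for Section 6

*Proof of Theorem 6(b).* Suppose the mechanism is admissible, bounded efficient, and follower surplus monotonic. Let $B$ be the sum of the winners' thresholds, so that $\mathrm{Rev}=B-\sum_i\sigma_i$. Non-deficit gives $\sigma_i\le B$. Since $\sigma_i$ does not depend on $v_i$, we may bound it by evaluating $B$ at any bid of $i$.

Let $I$ have the direct buyers $x,z,y_1,\dots,y_{k-1}$ and one further edge $x\to c$. Put $K=k+3$, let $M>K$, and set
$$v_z=1,\qquad v_x=k+2,\qquad v_c=M,\qquad v_{y_j}=2M.$$
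Let $H=\{c,y_1,\dots,y_{k-1}\}$, a set of $k$ buyers.

*Step 1: the subsidies are bounded independently of $M$.*

- Let $x$ bid $0$. As long as all of $H$ bid above $1$, bounded efficiency excludes $z$, who is outbid by $H$, and $x$, who is outbid by $z$ and the $y_j$. So $H$ wins, with thresholds at most $1$. Hence $\sigma_x\le k$ whenever all of $H$ bid above $1$.
- Let $z$ bid $K$. In the same way, $H$ wins with thresholds at most $K$. Hence $\sigma_z\le kK$.
- Let some $h\in H$ bid $0$. The seller can reach all of $H\setminus\{h\}$ while connecting at most $k$ buyers. She informs the $y_j$ if $h=c$, and otherwise informs $x$ and the remaining $y_j$. So the surplus is at least the total bid of $H\setminus\{h\}$, whatever these buyers bid. Since $v_x+v_z=K$, each of them wins with any bid above $K$. Any other winner has value, and hence threshold, at most $K$. Hence $\sigma_h\le kK$.

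*Step 2: $x$ wins whenever all of $H$ bid above $1$.* If $x$ hides $c$ and bids above $1$, bounded efficiency excludes $z$. So $x$ wins and pays at most $1$. Her truthful utility is therefore at least $k+1$, while losing would give her only $\sigma_x\le k$.

*Step 3: $y_1$ wins with threshold at least $M$.* Informing only the $y_j$ gives surplus $2M(k-1)$. If $y_1$ lost in $I$, the surplus would be at most $2M(k-2)+M+K$, which is smaller. So $y_1$ wins.

Suppose she also won with a bid $b\in(1,M)$. By Step 2, the surplus would be at most $v_x+b+2M(k-2)$. But informing only $x,y_2,\dots,y_{k-1}$ gives $v_x+M+2M(k-2)$. So $\tau_{y_1}\ge M$.

There are $k+2$ buyers, so Steps 1 and 3 give
$$\mathrm{Rev}(I)\ge M-(k+2)kK.$$

*Step 4: one more direct buyer removes this revenue.* Let $I^+$ add a direct buyer $z'$ with value $K$ and no followers. As long as all of $H$ bid above $K$, bounded efficiency excludes $x$, $z$, and $z'$. So $H$ wins with thresholds at most $K$, and $\mathrm{Rev}(I^+)\le kK$.

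For large $M$ we obtain $\mathrm{Rev}(I)>\rho\,\mathrm{Rev}(I^+)$. Every network used in this proof is a tree. ∎
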